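# Multiclass Bernstein Support Vector Machines: the Smoothing Spline of Least Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bernstein support vector machine (BernSVM) replaces the kink of the hinge loss by a single polynomial, so that the loss becomes twice continuously differentiable. The least degree that allows this is four. We determine the least degree for the hinge loss with $K$ classes. We consider convex splines that leave the loss unchanged away from its kinks, have the fewest possible polyhedral pieces, and are strictly convex where all classes compete. Degree two gives a $C^1$ loss for every $K$. We prove that the least degree of a $C^2$ loss is exactly $2K$, and that of a $C^r$ loss is exactly $rK$ for all $r\ge2$. For $K\ge4$ the optimal spline is unique up to its width and a cyclic ordering of the classes. It is built from a Bernstein polynomial of the maximum function, and for $K=2$ the construction gives the BernSVM loss. Symmetry in the labels has an exponential cost: a $C^2$ spline that treats the wrong labels alike has degree at least $2^{K-1}+2$. The gradient of the optimal loss takes $O(K^3)$ operations and its curvature is bounded independently of $K$, so both BernSVM algorithms extend to it.

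**Keywords:** SVM, Multiclass classification, Bernstein polynomial, Sparsemax, Supersmoothness.

## 1 Introduction

Penalized support vector machines are often fitted after rounding off the kink of the hinge loss. The Huberized SVM inserts a quadratic there and obtains a $C^1$ loss (Yang and Zou, 2013). Kharoubi, Mkhadri and Oualkacha (2023) asked for the simplest insertion that gives a convex $C^2$ loss, as needed by Newton-type methods. Using the Bernstein basis, they showed that no cubic works and that exactly one quartic does. The result is the BernSVM loss. The same quartic appears in Chaudhuri et al. (2011).

With $K$ classes, the hinge loss of Crammer and Singer (2001) is a maximum of $K$ affine functions. Its Huber smoothing remains piecewise quadratic for every $K$ (Shalev-Shwartz and Zhang, 2016). In the symmetric version, the gradient is the sparsemax map of Martins and Astudillo (2016).

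The known $C^2$ smoothings lose this structure. Softmax and entmax (Peters et al., 2019) are not piecewise polynomial. Adding independent bounded noise to the scores, as in perturbation methods (Berthet et al., 2020), creates additional knots. Composing the binary quartic along a balanced tree gives curved pieces and, when $K$ is a power of two, degree $K^2$. Optimality results for smooth maxima concern approximation error and Lipschitz constants (Epasto et al., 2020). We know of none that concerns the degree.

Spline theory gives reason to expect a high degree. Where several pieces meet, a spline may be forced to have extra derivatives, a phenomenon called supersmoothness (Floater and Hu, 2020). Hu, Lin and Wu (2024) construct $C^m$ finite elements in dimension $d$ with degree $2^dm+1$. Hu, Lin, Wu and Yuan (2024) show that this degree is necessary for superspline elements on general triangulations. These results concern whole spaces of splines. They do not bound the degree of one function whose pieces we are free to choose.

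We ask what the quartic becomes for $K$ classes. It becomes a polynomial of degree $2K$, and no choice of the pieces does better. For $K\ge4$, every optimal spline arranges the classes on a cycle, although the problem is symmetric in them. With ten classes the optimal degree is $20$, while a symmetric spline needs degree at least $514$.

Section 2 states the smoothing problem, constructs the loss and extends the two BernSVM algorithms. Section 3 gives the lower bounds and the uniqueness theorem. Section 4 contains examples, and Section 5 a discussion. The longer proofs are in the Appendix.

## 2 The multiclass BernSVM

Let $K\ge2$, $[K]=\{1,\dots,K\}$ and $M(z)=\max_jz_j$ for $z\in\mathbb R^K$. We write $e_j$ for the unit vectors, $\mathbf 1$ for their sum, $\bar z$ for the mean of the coordinates, $\partial_j=\partial/\partial z_j$, and $\Delta$ for the probability simplex.

The Crammer–Singer loss of a score vector $f$ at the label $y$ is $M(f+\mathbf 1-e_y)-f_y$. For $K=2$ it equals $(1-t)_+$, where $t$ is the correct score minus the other. We smooth the loss by replacing $M$ with a spline $F$.

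### 2.1 The approximation spline

Fix an integer $r\ge1$. The case of main interest is $r=2$. We first require that $F$ be smooth and ignore scores far below the maximum.

- **C1.** $F$ is convex and of class $C^r$, and $F(z+c\mathbf 1)=F(z)+c$.
- **C2.** For some $R>0$, $\partial_jF(z)=0$ whenever $z_j<M(z)-R$, and $F(z)=M(z)$ whenever this inequality holds for all but one $j$.

These conditions imply that $F-M$ takes all its values on $[-R,0]^K$, so it is bounded. Convexity then gives $\nabla F(z)\in\Delta$. We call the class $j$ *active* at $z$ if $\partial_jF(z)>0$.

A *spline* is a function that is polynomial on each of finitely many *pieces*. The pieces are closed convex polyhedra that cover $\mathbb R^K$ and have nonempty, disjoint interiors. The *degree* of the spline is the largest degree of its polynomials.

**Proposition 1.** *A spline satisfying C1 and C2 has at least $2^K-1$ pieces. If it has exactly $2^K-1$, they can be written $C_S$, $\emptyset\ne S\subseteq[K]$, where the polynomial on $C_S$ depends on exactly the variables $z_S=(z_j)_{j\in S}$. Moreover, $C_S$ is the closure of the interior of the set where the active classes are those of $S$.*

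*Proof.* Fix $S\neq\emptyset$ and minimize $F$ subject to $\sum_{j\in S}z_j=0$ and $z_j=-R-1$ for $j\notin S$. A minimizer exists because $F-M$ is bounded. Near it, the classes outside $S$ are inactive by C2. At the minimizer, the derivatives $\partial_jF$, $j\in S$, are equal, so they equal $1/|S|$.

The active set is therefore $S$ on an open set, and some piece carries a polynomial that depends on exactly $z_S$. Different sets $S$ give different pieces. The active set is $S$ on an open dense subset of that piece, which proves the last claim. $\blacksquare$

The binary Huber and BernSVM losses have $2^2-1=3$ pieces. We impose the same economy.

- **C3.** $F$ is a spline with $2^K-1$ pieces.
- **C4.** $F$ is strictly convex on the *window* $W=C_{[K]}$. That is, it is not affine on any segment of $W$ that is not parallel to $\mathbf 1$.

For $K=2$, the window is the interval on which the polynomial is inserted, and C4 is automatic. In general, C4 makes the classes become inactive one at a time across the facets of $W$.

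The Huber smoothing
$$
z\mapsto\max_{q\in\Delta}\Big\{q^\top z+\tfrac\delta2\big(1-\|q\|_2^2\big)\Big\},\qquad \delta>0,
$$
satisfies C1–C4 with $r=1$ and has degree two. Its gradient has coordinates $(z_j-\tau)_+/\delta$, where $\sum_j(z_j-\tau)_+=\delta$. Its window is the set where all the functions
$$
p_j(z)=\frac1K+\frac{z_j-\bar z}{\delta}\tag{1}
$$
are nonnegative. We call its pieces the *Huber pieces*.

### 2.2 The multiclass BernSVM loss function

We use a different window. Read indices modulo $K$ and put
$$
p_j(z)=\frac1K+\frac{z_j-z_{j+1}}{K\delta},\qquad W_\delta=\{z:\ p_j(z)\ge0\text{ for all }j\}.\tag{2}
$$
Modulo $\mathbf 1$, the set $W_\delta$ is a simplex with barycentric coordinates $p=(p_1,\dots,p_K)$. For a vector $\nu$ of nonnegative integers with sum $|\nu|$, the Bernstein basis polynomial is
$$
b_\nu(p)=\frac{|\nu|!}{\nu_1!\cdots\nu_K!}\,p_1^{\nu_1}\cdots p_K^{\nu_K}.
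$$
Let $z^\nu$ be the point with coordinate sum zero and $p(z^\nu)=\nu/|\nu|$.

Let $D$ have the Dirichlet$(r,\dots,r)$ distribution, and let $\xi$ be the random point with coordinate sum zero and $p(\xi)=D$. Define
$$
F_{r,\delta}(z)=\mathbb E\,M(z-\xi).\tag{3}
$$

**Theorem 1.** *The function $F_{r,\delta}$ satisfies C1–C4, has window $W_\delta$, and has degree at most $rK$. On $W_\delta$,*
$$
F_{r,\delta}(z)=\bar z+\sum_{|\nu|=rK}M(z^\nu)\,b_\nu(p(z)),\tag{4}
$$
$$
\partial_jF_{r,\delta}(z)=\sum_{\alpha\in\mathcal A_j}b_\alpha(p(z)),\tag{5}
$$
*where $\mathcal A_j$ consists of the $\alpha$ with $|\alpha|=rK-1$ and $\alpha_j+\dots+\alpha_{j+k-1}\ge rk$ for $1\le k<K$. At any $z\in\mathbb R^K$, the value and the gradient are the same as at the point $\pi(z)\in W_\delta$ given by*
$$
\pi_j(z)=\max_{0\le k<K}\,(z_{j+k}-k\delta).\tag{6}
$$

The proof is given in Appendix A. The sets $\mathcal A_j$ partition the multi-indices of sum $rK-1$, which is the cycle lemma of Dvoretzky and Motzkin (1947). The Bernstein polynomial of a convex function on a simplex need not be convex (Chang and Davis, 1984). Here convexity comes from the representation (3).

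We define the *multiclass BernSVM loss* by
$$
\ell_\delta(f,y)=F_{2,\delta}(f+\mathbf 1-e_y)-f_y .
$$
For $K=2$, the difference $\xi_1-\xi_2$ has density $3(\delta^2-u^2)/(4\delta^3)$ on $[-\delta,\delta]$. Hence $\ell_\delta$ is the loss $B_\delta(t)$ of Kharoubi et al. (2023).

**Proposition 2.** *Let $F=F_{2,\delta}$ and $L=(2K-1)/(2K\delta)$. For all $z$,*
$$
0\le\partial_j^2F(z)\le L,\qquad \nabla^2F(z)\preceq2L\,I,\qquad 0\le F(z)-M(z)\le\delta\sqrt K .
$$

The proof is given in Appendix B. For $K=2$ we recover the binary constant $L=3/(4\delta)$, and $L<1/\delta$ for every $K$.

### 2.3 Algorithms for the penalized multiclass BernSVM

Take linear scores $f_j(x)=\beta_{0j}+x^\top\beta_j$ and standardized predictors, and minimize
$$
\frac1n\sum_{i=1}^n\ell_\delta(f(x_i),y_i)+\sum_{j=1}^K\Big(\lambda_1\|\beta_j\|_1+\frac{\lambda_2}2\|\beta_j\|_2^2\Big).
$$
By Proposition 2, the optimal value is within $\delta\sqrt K$ of that of the unsmoothed problem.

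Let $u_i$ be the gradient of $\ell_\delta(\cdot,y_i)$ at the current scores. The first bound of Proposition 2 gives a quadratic majorizer in each coefficient. Minimizing it yields the coordinate descent update
$$
\beta_{mj}\leftarrow\frac{\operatorname{sign}(Z)\,(|Z|-\lambda_1)_+}{L+\lambda_2},\qquad Z=L\beta_{mj}-\frac1n\sum_iu_{ij}x_{im}.
$$
The second bound gives the IRLS-type algorithm with constant weight $2L$. Each of its steps splits into $K$ penalized least squares problems, with working responses $f_j(x_i)-u_{ij}/(2L)$.

The sum (5) need not be expanded. Evaluate $p$ at $\pi(z)$ and put $t_m=p_j+\dots+p_{j+\lceil m/2\rceil-1}$. By Appendix A, $\partial_jF_{2,\delta}(z)$ is the probability that the order statistics of $2K-1$ uniform variables satisfy $U_{(m)}\le t_m$ for all $m$. Splitting according to the first violated inequality gives Bolshev's recursion (Shorack and Wellner, 1986):
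$$
Q_0=1,\qquad Q_m=1-\sum_{l=0}^{m-1}\binom ml Q_l\,(1-t_{l+1})^{m-l},\qquad \partial_jF_{2,\delta}(z)=Q_{2K-1}.
$$
The whole gradient therefore takes $O(K^3)$ arithmetic operations.

## 3 Theoretical guarantees for the multiclass BernSVM loss

### 3.1 The least degree

The lower bound uses only the following algebraic properties of the polynomial on the window.

**Definition 1.** A *system* on a finite set $I$, $|I|\ge2$, consists of a polynomial $P$, affine functions $p_j$ and integers $r_j\ge1$, for $j\in I$. The variables are $(z_j)_{j\in I}$. With $A_{ji}=\partial_ip_j$, we require:

- **S1.** $\sum_j\partial_jP=1$, $\sum_jp_j=1$, and the rows of $A$ sum to zero.
- **S2.** Every proper principal submatrix of $A$ is nonsingular.
- **S3.** $p_j^{r_j}$ divides $\partial_jP$ for every $j$.

By S1, the columns of $A$ also sum to zero. We call $r_j$ the *order* of $j$. For $i\ne j$, we draw an arrow $i\to j$ when $A_{ji}\neq0$.

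**Lemma 1.** *Let $F$ satisfy C1–C4, and let $P$ be its polynomial on $W$.*

*(a) Modulo $\mathbf 1$, the window is a simplex. Its barycentric coordinates $p_j$ can be numbered so that the facet $p_j=0$ borders $C_{[K]\setminus\{j\}}$. With $P$ and the orders $r_j=r$ they form a system, and $A_{jj}>0$.*

*(b) For all $z$, $F(z)=\max_{t\in W}\{P(t)+\nabla P(t)^\top(z-t)\}$.*

The proof is given in Appendix C. The next lemma shows that when a class is removed, its order passes along each of its outgoing arrows.

**Lemma 2.** *Take a system with $|I|\ge3$ and a class $i\in I$. Eliminate $i$ by solving $p_i=0$ for $z_i$ and substituting in $P$ and in the other $p_j$. The result is a system on $I\setminus\{i\}$, with matrix $A'_{lm}=A_{lm}-A_{li}A_{im}/A_{ii}$ and orders*
$$
r_j'=\begin{cases}r_j&\text{if }i\not\to j,\\ r_j+r_i&\text{if }i\to j\text{ and }j\not\to i,\\ r_j+r_i-1&\text{if }i\to j\text{ and }j\to i.\end{cases}
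$$

A class with two outgoing arrows passes on its order twice. To keep the degree low, each class should therefore have just one outgoing arrow, and the arrows then form a cycle.

**Theorem 2.** *Let $K\ge2$ and $r\ge2$.*

*(a) The least degree of a spline satisfying C1–C4 is $rK$.*

*(b) If $(K,r)\ne(3,2)$, every such spline of degree $rK$ equals $F_{r,\delta}$ for some $\delta>0$, after a renumbering of the classes.*

Lemma 2 and Theorem 2 are proved in Appendix D.

**Remark 1.** The case $K=r=2$ is Theorem 1 of Kharoubi et al. (2023). The Huber smoothing shows that $r\ge2$ is needed. Section 4 shows that the exception in (b) is real.

### 3.2 The least degree for symmetric losses

The loss $F(f+\mathbf 1-e_y)-f_y$ treats the wrong labels alike exactly when $F$ is invariant under the permutations that fix $y$. The next theorem applies even if a different $F$ is used for each label.

**Theorem 3.** *Let $K\ge2$, $r\ge1$ and $N^*=(r-1)2^{K-1}+2$.*

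*(a) If $F$ satisfies C1–C4 and is invariant under the permutations that fix some class $y$, then its degree is at least $N^*$.*

*(b) Consider the $C^r$ functions, convex or not, that satisfy $F(z+c\mathbf 1)=F(z)+c$ and C2 and are polynomials in $z_S$ on each Huber piece $C_S$. Their least degree is exactly $N^*$, and it is attained by a symmetric function.*

*(c) For $r=2$ and $K\le4$, the degree $N^*$ is attained by a symmetric spline satisfying C1–C4.*

The proof is given in Appendix E.

**Remark 2.** The gradient in (b) has degree $(r-1)2^{K-1}+1$. This is the degree of the $C^{r-1}$ finite elements of Hu, Lin and Wu (2024) in dimension $K-1$. The doubling of orders from one face to the next, and the face-by-face choice of Bernstein coefficients in Appendix E, are ideas from that literature. Theorems 1 and 2 show that the doubling can be avoided for the hinge loss, and identify the best way to do so.

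## 4 Examples and comparisons

### 4.1 Three classes

Let $K=3$ and $r=2$. In the cyclic coordinates (2), formula (5) reads
$$
\partial_1F_{2,\delta}=p_1^2\big(p_1^3+5p_1^2p_2+10p_1p_2^2+10p_2^3+5p_1^2p_3+20p_1p_2p_3+30p_2^2p_3\big).
$$
There is also a symmetric solution of degree six. In the Huber coordinates (1), its gradient on the window is given by
$$
g_1=10p_1^3-15p_1^4+6p_1^5+15p_1^2p_2p_3(p_2+p_3)\tag{7}
$$
and its permutations. Here $g_j$ is the probability that class $j$ wins a plurality vote among five independent voters with law $p$, with ties broken at random. Appendix E verifies C1–C4 for this solution.

### 4.2 Comparison of the degrees

| $K$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $C^1$ (Huber) | 2 | 2 | 2 | 2 | 2 |
| $C^2$ | 4 | 6 | 8 | 10 | 20 |
| $C^2$ and symmetric | 4 | 6 | 10 | $\ge18$ | $\ge514$ |

*Table 1. Least degree of a spline satisfying C1–C4.*

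As in the binary case, the bound on the number of pieces is essential. With extra knots, degree three suffices for every $K$. To see this, let $u$ be uniform on the triangle with vertices $(-1,-1)$, $(2,-1)$, $(-1,2)$, and put
$$
G(z)=\mathbb E\max_j\{z_j+\delta(ju_1+j^2u_2)\}.
$$
Then $\partial_jG$ is the normalized area of a polygon whose sides have fixed, pairwise nonparallel directions and move affinely with $z$. The derivatives of this area are linear combinations of the side lengths, which are continuous and piecewise affine. So $G$ is a cubic spline satisfying C1 and C2 with $r=2$.

## 5 Discussion

Under C1–C4, the BernSVM quartic is the first member of a family of losses of degree $2K$. For $K\ge4$ these are the only $C^2$ losses of least degree. Passing from $C^1$ to $C^2$ raises the degree from two to four in the binary problem. With $K$ classes it makes the degree linear in $K$, and at least exponential if the wrong labels must be treated alike.

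Two questions remain open. First, we have not shown that a *convex* symmetric spline attains $2^{K-1}+2$ for $K\ge5$. For those $K$, Theorem 3 gives a lower bound that is sharp once convexity is dropped. Second, we do not know whether curved pieces, or a window on which C4 fails, can bring the degree below $2K$. We have also not studied how the choice of cyclic order affects prediction on data.

## 6 Appendix

### 6.1 Appendix A

We first extend a polynomial from the window to the whole space. Let $p$ be given by (1) or (2), and let $W=\{p\ge0\}$. For each $z$ there is a unique $t=\pi(z)$ such that
$$
t\ge z,\qquad p(t)\ge0,\qquad (t_j-z_j)\,p_j(t)=0\quad\text{for all }j.\tag{8}
$$
For (2), these conditions read $t_j=\max(z_j,t_{j+1}-\delta)$. Iterating around the cycle shows that (6) is their only solution. For (1), they read $t_j=\max(z_j,\tau)$ with $\sum_j(z_j-\tau)_+=\delta$.

For $S\ne\emptyset$, let $\pi^S(z)$ be the point that agrees with $z$ on $S$ and has $p_j=0$ for $j\notin S$. It is an affine function of $z_S$. Put
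$$
C_S=\{z:\ \pi^S(z)\ge z,\ \pi^S(z)\in W\}.
$$
By (8), these polyhedra cover $\mathbb R^K$, and $\pi=\pi^S$ on $C_S$. In the interior of $C_S$ we have $S=\{j:\pi_j(z)=z_j\}$, so the interiors are disjoint. They are also nonempty: take $t\in W$ with $p_j(t)>0$ exactly for $j\in S$, and lower its other coordinates. For (1), these are the Huber pieces.

**Lemma 3.** *Let $P$ be a polynomial with $\sum_j\partial_jP=1$ and $p_j^r\mid\partial_jP$ for all $j$. Then $P\circ\pi$ is a $C^r$ spline on the pieces $C_S$, of degree $\deg P$. Its derivative in $z_j$ vanishes when $z_j<M(z)-(K-1)\delta$, and it equals $z_j$ plus a constant on $C_{\{j\}}$. If $P$ is convex and $\nabla P\ge0$ on $W$, then $P\circ\pi$ is convex.*

*Proof.* Let $z\in C_S\cap C_T$ and $t=\pi(z)$. If $\|z'-z\|=\varepsilon$, the points $\pi^S(z')$ and $\pi^T(z')$ are within $O(\varepsilon)$ of $t$. They differ only in coordinates $j\notin S\cap T$. For such $j$ we have $p_j(t)=0$, so $\partial_jP=O(\varepsilon^r)$ on the segment joining the two points. Hence
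$$
P(\pi^S(z'))-P(\pi^T(z'))=O(\varepsilon^{r+1}).
$$
The derivatives up to order $r$ thus agree wherever two pieces meet, and $P\circ\pi$ is $C^r$.

The coordinates of a point of $W$ differ by at most $(K-1)\delta$. So if $z_j<M(z)-(K-1)\delta$, then $\pi_j(z)>z_j$, and $z$ lies only in pieces with $j\notin S$. On $C_{\{j\}}$ the function depends only on $z_j$, with derivative one.

Under the last hypothesis, every $t\in W$ satisfies
$$
P(t)+\nabla P(t)^\top(z-t)\le P(t)+\nabla P(t)^\top(\pi(z)-t)\le P(\pi(z)).
$$
By (8), equality holds at $t=\pi(z)$. So $P\circ\pi$ is a maximum of affine functions. $\blacksquare$

In the rest of this appendix, $p$ is given by (2). If $Q=\sum_{|\nu|=rK}c_\nu b_\nu(p)$, then
$$
\partial_jQ=\frac r\delta\sum_{|\alpha|=rK-1}\big(c_{\alpha+e_j}-c_{\alpha+e_{j-1}}\big)\,b_\alpha(p).\tag{9}
$$
A polynomial in Bernstein form is divisible by $p_j^m$ exactly when its coefficients with $\alpha_j<m$ vanish.

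**Lemma 4.** *Let $Q$ have degree at most $rK$, with $\sum_j\partial_jQ=0$ and $p_j^r\mid\partial_jQ$ for all $j$. Then $Q$ is constant.*

*Proof.* Since $Q$ is invariant along $\mathbf 1$, it has a Bernstein expansion as above. By (9), the coefficient $c_\nu$ is unchanged when one unit of $\nu$ moves from position $j-1$ to position $j$, provided $\nu_j<r$.

If $\nu\ne r\mathbf 1$, there is a cyclic interval $k,\dots,j$ with $\nu_k>r$, $\nu_j<r$, and all entries between them equal to $r$. Move a unit from $j-1$ to $j$, then from $j-2$ to $j-1$, and so on back to $k$. Each move is allowed, and together they decrease $\|\nu-r\mathbf 1\|_1$. So every $c_\nu$ equals $c_{r\mathbf 1}$. $\blacksquare$

*Proof of Theorem 1.* Write $F=F_{r,\delta}$. It is convex, and $F(z+c\mathbf 1)=F(z)+c$. Since $\mathbb E\xi=0$ and $|\xi_j-\xi_l|\le(K-1)\delta$, condition C2 holds.

Ties among the coordinates of $z-\xi$ have probability zero. Hence $F$ is differentiable, and $\partial_jF(z)$ is the probability that coordinate $j$ is the largest. We have
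$$
z_j-z_{j+k}=K\delta\,\big(p_j(z)+\dots+p_{j+k-1}(z)\big)-k\delta,\tag{10}
$$
and therefore
$$
\partial_jF(z)=\Pr\big(D_j+\dots+D_{j+k-1}\le p_j(z)+\dots+p_{j+k-1}(z)\ \text{ for }1\le k<K\big).
$$
These partial sums of $D$ have the joint law of the order statistics $U_{(r)},U_{(2r)},\dots$ of $rK-1$ independent uniform variables. For $z\in W_\delta$, cut $[0,1]$ into consecutive intervals of lengths $p_j,p_{j+1},\dots$ and count the variables in each. This gives (5). Thus $F$ agrees on $W_\delta$ with a polynomial $P$ of degree at most $rK$. Every $\alpha\in\mathcal A_j$ has $\alpha_j\ge r$, so $p_j^r\mid\partial_jP$.

Now let $z$ be arbitrary and $t=\pi(z)$. If $t_j>z_j$, then $p_j(t)=0$, so coordinate $j$ of $t-\xi$ is almost surely not the largest. Lowering these coordinates to $z_j$ changes neither the maximum nor its position. So $F$ has the same value and gradient at $z$ and at $t$. Lemma 3 gives C1, C3 and the bound on the degree. By (5), all classes are active inside $W_\delta$, which is therefore the window.

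For C4, suppose that $F$ is affine on a segment $[m-v,m+v]\subset W_\delta$. The continuous nonnegative function
$$
\xi\mapsto M(m+v-\xi)+M(m-v-\xi)-2M(m-\xi)
$$
then has mean zero, so it vanishes on the support of $\xi$. That support contains $m-\bar m\mathbf 1$, where the function equals $\max_jv_j-\min_jv_j$. Hence $v$ is parallel to $\mathbf 1$.

It remains to prove (4). Let $\tilde P$ be its right side, and put $h=\delta/r$ and $w=z^{\alpha+e_j}$. Then $z^{\alpha+e_{j-1}}=w-he_j+(h/K)\mathbf 1$. By (9), the coefficient of $b_\alpha$ in $\partial_j\tilde P$ is
$$
\{M(w)-M(w-he_j)\}/h .
$$
If $\alpha_j<r$, then $p_j(w)\le1/K$, which means $w_j\le w_{j+1}$, and this coefficient vanishes. By Lemma 4, $\tilde P-P$ is constant. At the vertex $t=z^{rKe_1}$, class 1 wins almost surely, so $P(t)=t_1$. By (10), $\tilde P(t)=M(t)=t_1$ as well. $\blacksquare$

### 6.2 Appendix B

*Proof of Proposition 2.* Condition on the $D_l$ with $l\notin\{j-1,j\}$. This fixes $T=D_{j-1}+D_j$ and all differences $\xi_l-\xi_m$ with $l,m\ne j$. Class $j$ then wins exactly when $K\delta D_j\le z_j+c$, where $c$ is fixed by the conditioning and does not depend on $z_j$.

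The ratio $D_j/T$ is conditionally Beta$(2,2)$, with density at most $3/2$. So $\partial_jF$ is Lipschitz in $z_j$ with constant $3\,\mathbb E[1/T]/(2K\delta)$. The variable $T$ is Beta$(4,2K-4)$ for $K\ge3$ and equals one for $K=2$. In both cases $\mathbb E[1/T]=(2K-1)/3$, which gives the constant $L$.

Raising $z_l$ cannot help a class $j\neq l$ to win. The Hessian thus has nonpositive off-diagonal entries and zero row sums. Gershgorin's theorem gives $\nabla^2F\preceq2L\,I$.

Jensen's inequality gives $F\ge M$, and subadditivity of $M$ gives $F-M\le F(0)$. By (4), $F(0)=\mathbb E\,M(z^\nu)$, where $\nu$ counts $2K$ uniform variables in $K$ equal subintervals of $[0,1]$. Let $\hat G$ be their empirical distribution function. Since $\mathbb Ez^\nu=0$, formula (10) gives
$$
F(0)=\mathbb E\big[M(z^\nu)-z_1^\nu\big]\le K\delta\;\mathbb E\sup_{0\le u\le1}|\hat G(u)-u| .
$$
For a sample of size $N$, the supremum exceeds $s$ with probability at most $2e^{-2Ns^2}$ (Massart, 1990). Integrating with $N=2K$ yields $F(0)\le\delta\sqrt{\pi K}/2\le\delta\sqrt K$. $\blacksquare$

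### 6.3 Appendix C

*Proof of Lemma 1.* (a) By Proposition 1, $W$ is the closure of the open set where all classes are active. It is invariant along $\mathbf 1$, and by C2 it is bounded modulo $\mathbf 1$. So, modulo $\mathbf 1$, it is a polytope of dimension $K-1$.

Each facet of $W$ is covered by the other pieces. Hence some $C_S$ with $S\ne[K]$ contains a nonempty relatively open part of it. Suppose that two classes lie outside $S$. Then some nonzero vector supported outside $S$ is parallel to the facet. This vector is not parallel to $\mathbf 1$, and $F$ is constant along it in $C_S$, which contradicts C4. So $S=[K]\setminus\{j\}$ for some $j$.

The convex sets $W$ and $C_{[K]\setminus\{j\}}$ are separated by a hyperplane, so each $j$ serves at most one facet. Thus $W$ has at most $K$ facets. It is therefore a simplex with one facet for each class, and S1 follows.

The function $\partial_jF$ is $C^{r-1}$ and vanishes on $C_{[K]\setminus\{j\}}$. So $\partial_jP$ and its derivatives up to order $r-1$ vanish on an open part of the hyperplane $p_j=0$. This gives S3.

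For S2, let $U$ be a proper nonempty subset of $[K]$. Suppose that $v\ne0$ is supported in $U$ and $(Av)_j=0$ for all $j\in U$. Choose $z\in W$ with $p_j(z)=0$ exactly for $j\in U$. For small $|s|$, the point $z+sv$ stays in $W$ and has $p_j=0$ on $U$. Along this segment, the derivative of $F$ is $\sum_{j\in U}v_j\partial_jP=0$, which contradicts C4.

Finally, let $z$ be in the relative interior of facet $j$. Since $\partial_jF$ is nonnegative, nondecreasing in $z_j$ and zero at $z$, the function $F$ is constant on the ray $z-se_j$, $s\ge0$. If $A_{jj}\le0$, an initial segment of this ray lies in $W$, again contradicting C4.

(b) If $q\in\Delta$ has positive entries, then $F(z)-q^\top z$ attains its minimum, because $F-M$ is bounded. A minimizer has gradient $q$, so it lies in $W$. Compactness of $W$ modulo $\mathbf 1$ gives $\nabla F(W)=\Delta$. Tangent planes of a convex function with the same slope coincide. Hence every tangent plane of $F$ is tangent at a point of $W$, which proves (b). $\blacksquare$

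### 6.4 Appendix D

*Proof of Lemma 2.* The substitution is possible because $A_{ii}\ne0$. Denote its results by $P'$ and $p_j'$. Since $\partial_iP$ vanishes on $p_i=0$, the chain rule shows that $\partial_jP'$ is the restriction of $\partial_jP$ to that hyperplane.

The new matrix is the stated Schur complement. Its rows sum to zero, and its principal minor on $U$ is the principal minor of $A$ on $U\cup\{i\}$ divided by $A_{ii}$. So S1 and S2 hold, and S3 holds with the old orders.

Now suppose $i\to j$. Put $\epsilon=1$ if $j\to i$ and $\epsilon=0$ otherwise. Fix all variables except $z_i$ and $z_j$. By S2, the lines $p_i=0$ and $p_j=0$ meet in a single point of this plane. Translate that point to the origin, and call the translated coordinates $s$ and $t$, respectively. Then $p_i$ and $p_j$ are independent linear forms.

Let $H$ be the homogeneous part of $P$ of degree $d\ge1$ in $(s,t)$. It satisfies
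$$
p_i^{r_i}\mid\partial_sH,\qquad p_j^{r_j}\mid\partial_tH .
$$
If $\epsilon=0$, then $p_i$ does not involve $t$, and $\partial_t$ preserves divisibility by $p_i^{r_i}$. In both cases,
$$
p_i^{\,r_i-\epsilon}\,p_j^{\,r_j-1}\ \text{ divides }\ \partial_s\partial_tH .
$$
If $d\le r_i+r_j-\epsilon$, the divisor has degree greater than $d-2$. Then $\partial_s\partial_tH=0$, so $\partial_tH=ct^{d-1}$. But $p_j$ divides $\partial_tH$, and $p_j$ involves $s$ because $i\to j$. Therefore $c=0$.

It follows that $\partial_jP$ vanishes to order at least $r_i+r_j-\epsilon$ at the origin. The same holds for its restriction to the line $p_i=0$, on which $p_j'$ is a coordinate. The fixed variables were arbitrary, so $(p_j')^{r_i+r_j-\epsilon}$ divides $\partial_jP'$. $\blacksquare$

**Lemma 5.** *A system with all $r_j\ge2$ satisfies $\deg P\ge\sum_jr_j$. Suppose that equality holds, and that $|I|\ge4$, or $|I|=3$ and all $r_j\ge3$. Then the arrows form a single directed cycle through $I$.*

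*Proof.* We use induction on $|I|$. If $I=\{1,2\}$, then S1 and S2 give $\partial_1P=g(p_1)$ for a univariate polynomial $g$. By S3, $x^{r_1}$ divides $g$ and $(1-x)^{r_2}$ divides $1-g$. So $g'$ is a nonzero multiple of $x^{r_1-1}(1-x)^{r_2-1}$, and $\deg P\ge r_1+r_2$.

Let $|I|\ge3$. Some arrow leaves every proper nonempty set $U$. Otherwise the columns of the principal submatrix on $U$ would sum to zero, contradicting S2.

Let $d_i\ge1$ be the number of arrows leaving $i$, and let $m_i\le d_i$ count those whose reverse is also an arrow. By Lemma 2, eliminating $i$ increases the sum of the orders by
$$
\Gamma_i=(d_i-1)r_i-m_i=(d_i-1)(r_i-2)+(d_i-2)+(d_i-m_i).
$$
Elimination does not increase the degree, so the induction hypothesis gives
$$
\deg P\ge\sum_jr_j+\Gamma_i\qquad\text{for every }i.\tag{11}
$$
If some $d_i\ge2$, then $\Gamma_i\ge0$. If all $d_i=1$, the arrows form a single cycle of length at least three, so $m_i=0$ and $\Gamma_i=0$. This proves the inequality.

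Suppose now that equality holds. By (11), every $\Gamma_i$ is at most zero. Hence
$$
d_i\ge2\quad\text{implies}\quad d_i=m_i=r_i=2.\tag{12}
$$
If all orders are at least three, then all $d_i=1$ and we are done.

Let $|I|\ge4$ and suppose that some $d_i\ge2$. By (12), the arrows from $i$ go to exactly two classes $j$ and $k$, and both are reciprocated. Some arrow leaves $\{i,j,k\}$, say $j\to l$. By (12), the arrows from $j$ go only to $i$ and $l$. Thus $A_{kj}=0$ and $A_{li}=0$.

Eliminate $i$. Since $\Gamma_i=0$, the new system also attains equality. It has at least three classes, so it satisfies (12). However,
$$
A'_{kj}=-A_{ki}A_{ij}/A_{ii}\ne0,\qquad A'_{lj}=A_{lj}\ne0,\qquad r'_j=3 .
$$
The class $j$ now has at least two outgoing arrows and order three, which contradicts (12). Hence all $d_i=1$. $\blacksquare$

*Proof of Theorem 2.* Part (a) follows from Lemmas 1 and 5 together with Theorem 1.

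For (b), Lemma 5 lets us renumber the classes so that the arrows are $j+1\to j$. For $K=2$ this is automatic. The zero row sums of $A$ give
$$
p_j=a_j(z_j-z_{j+1})+\text{constant}.
$$
The zero column sums make all $a_j$ equal, and Lemma 1 makes them positive. Write $a_j=1/(K\delta)$. Since $\sum_jp_j=1$, there is a vector $w$ such that the functions $p_j(z+w)$ are the coordinates (2).

By Lemma 4, $P(z+w)$ differs from the window polynomial of $F_{r,\delta}$ by a constant $c$. Lemma 1(b) then gives $F(z)=F_{r,\delta}(z-w)+c$ everywhere. When $z_j$ is far above the other coordinates, C2 yields $z_j=z_j-w_j+c$. So $w=c\mathbf 1$ and $F=F_{r,\delta}$. $\blacksquare$

### 6.5 Appendix E

*Proof of Theorem 3(a).* By Proposition 1, a permutation that preserves $F$ permutes the pieces according to their labels. So the matrix $A$ of Lemma 1 is invariant under the permutations that fix $y$. The entries $A_{jy}$, $j\ne y$, are equal and sum to $-A_{yy}\ne0$. Thus $y\to j$ for every other $j$.

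If $K\ge3$, eliminate $y$. By Lemma 2, we obtain a system in which all orders may be taken equal to $2r-1$. Its matrix is invariant under all permutations, so the step can be repeated. After $K-2$ eliminations, two classes remain, each of order $(r-1)2^{K-2}+1$. The two-class argument in Lemma 5 is valid for all positive orders, and it gives $\deg P\ge N^*$. $\blacksquare$

*Proof of Theorem 3(b).* The window polynomial of any such function forms a system with the coordinates (1). Indeed, S1 is immediate and S3 follows as in Appendix C. For S2, the proper principal submatrices of $A=(I-\mathbf 1\mathbf 1^\top/K)/\delta$ are positive definite. The proof of (a) then gives the lower bound.

For the construction, let $|S|=k$ and put
$$
\tau_S=\frac1k\Big(\sum_{j\in S}z_j-\delta\Big),\qquad p_j^S=\frac{z_j-\tau_S}\delta,\qquad \rho_k=(r-1)2^{K-k}+1 .
$$
We will use the identities
$$
p_i^{S\setminus j}=p_i^S+\frac{p_j^S}{k-1},\qquad \rho_{k-1}+1=2\rho_k .
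$$
We construct symmetric polynomials $P_k$ in $k$ variables, of degree at most $N^*$, with $\sum_j\partial_jP_k=1$. Writing $P_S=P_k(z_S)$, we require for $k\ge2$ that
$$
(p_j^S)^{\rho_k+1}\ \text{ divides }\ P_S-P_{S\setminus j}\qquad(j\in S).\tag{13}
$$
Take $P_1(z)=z$. For $P_2$, take the window polynomial of the two-class spline $F_{\rho_2,\delta}$, whose degree is at most $2\rho_2=N^*$.

Let $k\ge3$. For $T\subseteq S$, let $c^T_\nu$ denote the Bernstein coefficients of degree $N^*$ of $P_T-\tau_S$ in the coordinates $p^S$. Condition (13) prescribes
$$
c^S_\nu=c_\nu^{S\setminus j}\qquad\text{whenever }\nu_j\le\rho_k .
$$
We check that these prescriptions agree when both $\nu_i\le\rho_k$ and $\nu_j\le\rho_k$.

If $\nu_i=\nu_j$, they agree by the symmetry that exchanges $i$ and $j$. Otherwise $\nu_i+\nu_j<2\rho_k$. By induction, $P_{S\setminus j}-P_{S\setminus\{i,j\}}$ is divisible by $\{p_i^S+p_j^S/(k-1)\}^{2\rho_k}$, so its coefficient at $\nu$ is zero. The same holds with $i$ and $j$ exchanged. Hence
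$$
c_\nu^{S\setminus j}=c_\nu^{S\setminus\{i,j\}}=c_\nu^{S\setminus i}.
$$
Setting the unprescribed coefficients to zero defines a symmetric $P_k$.

For $k=K$, differentiating (13) shows that $p_j^r\mid\partial_jP_K$. By Lemma 3, $P_K\circ\pi$ is a symmetric $C^r$ spline on the Huber pieces. By symmetry, its additive constants on the pieces $C_{\{j\}}$ are equal. Subtracting this constant gives C2. $\blacksquare$

*Proof of Theorem 3(c).* For $K=2$, use $F_{2,\delta}$. For $K=3$ and $K=4$, we give polynomials $g_j$ of degree at most $N^*-1$ in the coordinates (1). They are permuted along with the classes, sum to one, are nonnegative on $W$, and satisfy $p_j^2\mid g_j$. For $i\ne j$, the quantities $w_{ij}=-\partial_jg_i$ satisfy $w_{ij}=w_{ji}\ge0$ on $W$, with strict inequality where $p_ip_j>0$.

These properties suffice. They show that $g=\nabla P$ for a symmetric polynomial $P$ with
$$
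v^\top\nabla^2P\,v=\sum_{i<j}w_{ij}(v_i-v_j)^2 .
$$
By Lemma 3, $P\circ\pi$ satisfies C1–C3 after subtraction of a constant. Suppose that $P$ is affine on a segment of $W$ with midpoint $m$ and direction $v$. Then $v$ is constant on $\{j:p_j(m)>0\}$. Every other $p_j$ vanishes along the segment, which gives $v_j=\bar v$. So $v$ is parallel to $\mathbf 1$, and C4 holds.

For $K=3$, take (7). Differentiation gives
$$
w_{12}=5p_1p_2(3p_1p_2+2p_3)/\delta .
$$

For $K=4$, put $g_j=\frac1{144}\sum_{|\alpha|=9}a_j(\alpha)\,b_\alpha(p)$. The vectors $a(\alpha)$ are given in the left half of Table 2 and are extended by permutation. Then
$$
w_{ij}=\frac1{16\delta}\sum_{|\gamma|=8}\omega_{ij}(\gamma)\,b_\gamma(p),\qquad \omega_{ij}(\gamma)=\frac14\sum_{l=1}^4a_i(\gamma+e_l)-a_i(\gamma+e_j).
$$
Substitution gives $\omega_{ij}=\omega_{ji}$, with the values in the right half of the table.

| $\alpha$ | $a(\alpha)$ | $\gamma$ | $(\omega_{12},\omega_{13},\omega_{14},\omega_{23},\omega_{24},\omega_{34})$ |
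|---|---|---|---|
| $\alpha_1\ge5$ | $(144,0,0,0)$ | $\gamma_1\ge5$ | $(0,0,0,0,0,0)$ |
| 4410 | $(72,72,0,0)$ | 4400 | $(72,0,0,0,0,0)$ |
| 4320 | $(108,36,0,0)$ | 4310 | $(36,0,0,0,0,0)$ |
| 4311 | $(108,36,0,0)$ | 4220 | $(12,12,0,12,0,0)$ |
| 4221 | $(120,12,12,0)$ | 4211 | $(15,3,3,3,3,3)$ |
| 3330 | $(48,48,48,0)$ | 3320 | $(28,16,0,16,0,0)$ |
| 3321 | $(64,64,16,0)$ | 3311 | $(32,4,4,4,4,4)$ |
| 3222 | $(75,23,23,23)$ | 3221 | $(67,67,23,51,23,23)/4$ |
| | | 2222 | $(13,13,13,13,13,13)$ |

*Table 2. Bernstein coefficients of the symmetric four-class spline.*

All these values are nonnegative, and the row $\gamma=4400$ gives $w_{ij}>0$ where $p_ip_j>0$. Finally, each $a(\alpha)$ sums to $144$, and $a_j(\alpha)=0$ whenever $\alpha_j\le1$. So $\sum_jg_j=1$ and $p_j^2\mid g_j$. $\blacksquare$
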